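\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Sh}{\mathcal{S}^{\mathrm{H}}}
\newcommand{\Sj}{\mathcal{S}^{\mathrm{HJ}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\title[Splitting of arbitrary order across shocks]{Operator Splitting of Arbitrary Order across Shocks for Uniformly Convex Viscous Hamilton--Jacobi Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

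\begin{document}

\begin{abstract}
We approximate $u_t+H(x,Du)=\eps\Delta u$ by alternating exact heat steps and exact first-order Hamilton--Jacobi steps. The Hamiltonian is smooth and uniformly convex in the gradient, the initial datum is only Lipschitz, and the horizon $T$ is arbitrary. On a mesh of $n$ steps graded with exponent $r$ at both $0$ and $T$, we prove that the error at time $T$ has an expansion in powers of $1/n$ up to any order below $r$. The expansion holds in $L^\infty(\R^d)$, with constants independent of $\eps\in(0,1]$. Hence Strang splitting has order two if $r>2$, and a fixed linear combination of $k$ runs has order $k$ if $r>k$, also at shocks. If $r>2k$, the gradients converge with order $k$ locally in $L^2$. An example with analytic data shows that no fixed combination has uniform order above $r$, and that the refinement at the final time cannot be omitted. The proof rests on estimates for all derivatives of $u$ near the optimal trajectories.
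\end{abstract}

\maketitle

\section{Introduction}

Let $\eps\in(0,1]$ and $T>0$. Given a Lipschitz function $u_0$ and a Hamiltonian $H(x,p)$ that is convex in $p$, we consider
\begin{equation}\label{eq:main}
\begin{cases}
u_t+H(x,Du)=\eps\Delta u&\text{in }\R^d\times(0,T),\\
u(\cdot,0)=u_0&\text{on }\R^d.
\end{cases}
\end{equation}
The solution is the value function of a stochastic control problem with noise of intensity $\sqrt{2\eps}$. Bensoussan, Nguyen, Tran and Tu \cite{BNTT} proposed to compute it by alternating a heat step with a first-order Hamilton--Jacobi step. The latter is a deterministic control problem, which can be treated along characteristics without a spatial grid. Such solves are expensive, so the main question about the method is how many of them a given accuracy requires.

The difficulty is that $Du$ develops shocks as $\eps\to0$, even for smooth data. Estimates that allow for shocks have low order. For uniformly convex $H\in C^2$ and a constant step $h$, the bound in \cite{BNTT} for the splitting approximation $v$ is
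\[
-C\eps h\le u-v\le C(\eps h)^{1/5},
\]
with $1/3$ in place of $1/5$ for semiconcave data, and the optimal rate is left open there. Huang, Liang and Zariphopoulou \cite{HLZ} obtained the one-sided exponents $1/4$ and $1/10$ for a related scheme. Other splittings of Hamilton--Jacobi equations are analyzed in \cite{So,JKR,BJ}, and viscous splitting of conservation laws in \cite{HKLR}.

The higher-order estimates known to us need smooth solutions. Holden, Lubich and Risebro \cite{HLR} proved second order for Strang splitting of Burgers-type equations, with constants depending on high Sobolev norms. Compositions of order above two require negative time steps \cite{Sh}, but one can extrapolate instead \cite{VV}. Gy\"ongy and Krylov \cite{GK} proved that extrapolation gives any order for linear, possibly degenerate parabolic equations with smooth data. They remark that they do not know whether their method extends to quasilinear equations. See \cite{Ko} for recent results on linear problems.

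We show that, for smooth uniformly convex $H$, shocks do not limit the order. With a suitable choice of time steps, the scheme of \cite{BNTT} can be extrapolated to any order in the maximum norm, uniformly in $\eps$, for Lipschitz data. To our knowledge, no order above one was known under these conditions.

\subsection{The Splitting Algorithm}
Let $\Sh_t=e^{\eps t\Delta}$, and let $\Sj_t$ be the viscosity solution operator of $f_t+H(x,Df)=0$. For $\mu\in\{0,\frac12\}$, one step of length $h$ is
\[
\cS_h=\Sh_{(1-\mu)h}\circ\Sj_h\circ\Sh_{\mu h}.
\]
The choice $\mu=0$ is the scheme of \cite{BNTT}, and $\mu=\frac12$ is Strang splitting. Given a grading exponent $r\ge1$ and $n\in\mathbb N$, we use the mesh
\begin{equation}\label{eq:mesh}
t_i=T\psi(i/n),\qquad h_i=t_i-t_{i-1},\qquad \psi(\xi)=\frac{\xi^r}{\xi^r+(1-\xi)^r}.
\end{equation}
It is uniform for $r=1$, and it does not depend on $\eps$, $H$ or $u_0$. We set
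\[
v^0=u_0,\qquad v^i=\cS_{h_i}v^{i-1}\quad(1\le i\le n),\qquad v_n:=v^n .
\]
Thus $v_n$ approximates $u(\cdot,T)$. The Richardson extrapolation of $k$ independent runs is
\[
V_{k,n}=\sum_{i=1}^k c_i\,v_{in},\qquad c_i=\frac{(-1)^{k-i}\,i^k}{i!\,(k-i)!}.
\]
These weights satisfy $\sum c_i=1$ and $\sum c_i\,i^{-j}=0$ for $1\le j<k$.

\subsection{Assumptions and Main Results}
Throughout, $u_0\in\Lip(\R^d)$ and $H$ satisfies the following.
\begin{itemize}
\item[$(\mathbf H_1)$] $H\in C^\infty(\R^d\times\R^d)$, and $H$ and each of its derivatives are bounded on $\R^d\times B_R$ for every $R>0$.
\item[$(\mathbf H_2)$] There are $\theta,\Lambda>0$ such that $D^2_{pp}H\succeq\theta\,\mathbb I_d$ and $|D_xH|\le\Lambda(1+|p|)$.
\end{itemize}

\begin{thm}\label{thm:main}
Assume $(\mathbf H_1)$--$(\mathbf H_2)$, and let $0<\kappa<r$. For each $\eps\in(0,1]$ there are functions $E_j$, $1\le j<\kappa$, independent of $n$, such that
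\begin{equation}\label{eq:expansion}
\Big\|v_n-u(\cdot,T)-\sum_{1\le j<\kappa}n^{-j}E_j\Big\|_{\infty}\le Cn^{-\kappa}\quad\text{for all }n\ge1,
\qquad \|E_j\|_\infty\le C\eps^{1-j/\kappa}.
\end{equation}
The constant $C$ depends only on $d,H,T,r,\kappa$ and $\Lip(u_0)$. If $\mu=\frac12$ and $\kappa>1$, then $E_1=0$.
\end{thm}

\begin{cor}\label{cor:order}
Assume $(\mathbf H_1)$--$(\mathbf H_2)$ and let $k\ge1$ be an integer. The following estimates hold with $C$ independent of $\eps\in(0,1]$, of $n$, and of the unit ball $B\subset\R^d$.
\begin{itemize}
\item[(i)] If $r>k$, then $\|V_{k,n}-u(\cdot,T)\|_\infty\le Cn^{-k}$.
\item[(ii)] If $r>2k$, then $\|DV_{k,n}-Du(\cdot,T)\|_{L^2(B)}\le Cn^{-k}$.
\item[(iii)] For Strang splitting, {\rm(i)} and {\rm(ii)} hold for $k=2$ with $v_n$ in place of $V_{2,n}$.
\end{itemize}
\end{cor}

So, for every $\alpha>0$, accuracy $\eta$ requires only $\mathcal O(\eta^{-\alpha})$ deterministic solves, whatever the noise level. By (ii), the optimal feedback $D_pH(x,Du(x,T))$ is also recovered to any order. If $d=1$ and $H=H(p)$, then (ii) gives arbitrary order for viscous splitting of the conservation law $q_t+H(q)_x=\eps q_{xx}$ with $L^\infty$ data.

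Refining a mesh near rough initial data is a familiar device; see, for example, \cite{LV}. Here the refinement at the \emph{final} time is needed even for analytic data.

\begin{prop}\label{prop:lower}
Let $d=1$, $H(p)=p^2/2$ and $u_0(x)=\frac2T\cos x$. There is $c=c(T)>0$ with the following property. Let $v^{(1)},\dots,v^{(k)}$ be the outputs of the scheme on arbitrary partitions of $[0,T]$ whose last steps are at least $h$. Let $b_1,\dots,b_k\in\R$. Then
\[
\Big\|u(\cdot,T)-\sum_i b_iv^{(i)}\Big\|_\infty\ge\frac\eps4
\qquad\text{for}\qquad \eps=\frac{c\,h}{(1+\sum_i|b_i|)^2}.
\]
\end{prop}

The last step of \eqref{eq:mesh} is at least $Tn^{-r}$. Hence no fixed combination of runs has order above $r$ uniformly in $\eps$, and the range $\kappa<r$ in Theorem \ref{thm:main} is optimal up to its endpoint. Meshes with last step of size $1/n$ give order at most one.

\begin{rmk}
The results concern the time $T$ only, and the constants depend on $d$. We require more smoothness of $H$ than \cite{BNTT} does. Each $\cS_h$ is nonexpansive in $L^\infty$, so an error $\eta$ in every step changes $V_{k,n}$ by at most $C_kn\eta$.
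\end{rmk}

\subsection{Approach}
Fix $x_*\in\R^d$. The value $u(x_*,T)$ is sensitive only to a neighborhood of the optimal trajectories that end at $(x_*,T)$. To describe it, we solve a backward viscous equation from $(x_*,T)$. Its solution $w$ is semiconvex, while $u$ is semiconcave. We show that both are smooth at the diffusive scale $\sqrt{\eps\min(t,T-t)}$, up to logarithms, wherever $u-w$ is within about $\eps$ of its minimum. This holds even when $x_*$ lies on a shock.

On that set we construct correctors to any order, as Strang \cite{St} did for smooth solutions. Elsewhere the local error of the scheme may be large. We control its influence by barriers built from a smoothed minimum of the corrected solution and $w$. The resulting polynomial approximations depend on the size of $n$, and a dyadic argument joins them into a single expansion with no logarithmic loss.

The pairing of $u$ with $w$ comes from weak KAM theory, where conjugate solutions have Lipschitz gradients on their contact set \cite{Fa}. Viscous conjugate pairs appear in \cite{An}. Our Lemma \ref{lem:gap} is akin to the $\eps|\log\eps|$ vanishing viscosity estimates of \cite{CD,CG}. Weighted error estimates that discount the shocks were used for piecewise smooth solutions in \cite{TT}.

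\subsection{Notations}
We write
\[
\cN[f]=f_t+H(x,Df)-\eps\Delta f,\qquad \cL e=e_t+D_pH(x,Du)\cdot De-\eps\Delta e,\qquad \tau(t)=\frac{t(T-t)}T .
\]
Note that $\frac12\min(t,T-t)\le\tau\le\min(t,T-t)$, that $|\tau'|\le1$, and that $1/\tau$ is the derivative of $\log\frac t{T-t}$. We set $Q_R=B_R\times(-R,R)$. Positive constants $C,c$ depend only on the quantities listed in Theorem \ref{thm:main}. In a bound on all derivatives of a function they may also depend on the order; only finitely many orders are used. They never depend on $\eps$ or $x_*$.

\subsection{Organization of the paper}
Section \ref{sec:reg} contains the regularity estimates. Theorem \ref{thm:main} is proved in Section \ref{sec:error}. Corollary \ref{cor:order} and Proposition \ref{prop:lower} are proved in Section \ref{sec:last}.

\section{Regularity near the Optimal Trajectories}\label{sec:reg}

\subsection{Basic properties}
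We use the standard well-posedness theory \cite{Tr,CS} and the interior $W^{2,1}_p$ and Schauder estimates \cite{LSU}. For Lipschitz data, \eqref{eq:main} has a unique solution that is Lipschitz in $x$, and it is smooth for $t>0$. For every $\eps\ge0$, the quantity $1+\Lip(u(\cdot,t))$ grows at most by the factor $e^{\Lambda t}$. Heat steps do not increase it. So $u$ and all intermediate functions of the scheme are $L$-Lipschitz in $x$, where $L=e^{\Lambda T}(1+\Lip(u_0))$.

Fix $x_*\in\R^d$, and let $w$ solve
\[
w_t+H(x,Dw)=-\eps\Delta w\quad\text{in }\R^d\times(0,T),\qquad w(x,T)=c_*-2L|x-x_*|,
\]
with a constant $c_*$ chosen below. The function $-w(x,T-t)$ solves \eqref{eq:main} with Hamiltonian $H(x,-p)$. Hence $|Dw|\le L':=e^{\Lambda T}(1+2L)$.

We may change $H$ for $|p|>L'$ without changing $u$, $w$ or $v^i$. Multiply $H$ by a cutoff in $p$ equal to one on $B_{L'+1}$. Then add a large multiple of a smooth convex function of $p$ that vanishes on $B_{L'}$, is uniformly convex outside $B_{L'+1}$, and has bounded derivatives of order at least two. After decreasing $\theta$, we may therefore assume that
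\begin{equation}\label{eq:Hglobal}
D^2_{pp}H\succeq\theta\,\mathbb I_d,\qquad D_xH\text{ and all derivatives of $H$ of order}\ge2\text{ are bounded}.
\end{equation}

Let $\mathcal A_h(y,x)$ be the minimal action from $y$ to $x$ in time $h$. The Lax--Oleinik formula
\[
\Sj_hf(x)=\inf_y\{f(y)+\mathcal A_h(y,x)\}
\]
defines $\Sj_h$ also for functions that are not Lipschitz. It shows that $\cS_h$ is monotone and concave and commutes with the addition of constants.

\begin{lem}\label{lem:basic}
\begin{itemize}
\item[(i)] If $|Df|\le B$ and $|f_t-\eps\Delta f|\le B$, then
\[
\|f(\cdot,t+h)-\Sh_hf(\cdot,t)\|_\infty\le Bh,\qquad
\|f(\cdot,t+h)-f(\cdot,t)\|_\infty\le CB\big(h+\sqrt{\eps h}\big).
\]
\item[(ii)] $\|v^j-\Sh_{t_j-t_i}v^i\|_\infty\le C(t_j-t_i)$ for $i\le j$, and $\|v^i-u(\cdot,t_i)\|_\infty\le Ct_i$.
\item[(iii)] There is a constant $C_0$ such that $D^2u\preceq (C_0/t)\,\mathbb I_d$, $D^2w\succeq-(C_0/(T-t))\,\mathbb I_d$ and $D^2v_n\preceq (C_0/T)\,\mathbb I_d$.
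\end{itemize}
\end{lem}

\begin{proof}
Part (i) is Duhamel's formula. Part (ii) follows from (i) and from $\|\Sj_hf-f\|_\infty\le Ch$ for $L$-Lipschitz $f$.

For (iii), differentiate \eqref{eq:main} twice in a unit direction $e$, as in \cite[Lemma 2.6]{BNTT}. This gives $\cL u_{ee}+\frac\theta2u_{ee}^2\le C$. The function $\Sigma(t)=2/(\theta t)+\sqrt{2C/\theta}$ is a supersolution, so $u_{ee}\le\Sigma(t)$. The bound for $w$ follows by time reversal. In the limit of zero viscosity, the same comparison shows that $\Sj_h$ turns the bound $\Sigma(t)$ into $\Sigma(t+h)$. Heat steps preserve it, which gives the bound for $v_n$.
\end{proof}

We will use the following two inequalities. If $f\ge0$ and $D^2f\preceq B\,\mathbb I_d$ on $\R^d$, then
\begin{equation}\label{eq:sc}
|Df|^2\le2Bf,\qquad f(x)\le2f(y)+B|x-y|^2 .
\end{equation}
The second one follows from $f(x)+f(2y-x)-2f(y)\le B|x-y|^2$.

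Set $\Theta=u-w$. By Lemma \ref{lem:basic}(i), $w+2L|x-x_*|$ is bounded, so $\Theta\to\infty$ as $|x|\to\infty$. We choose $c_*$ so that $\min\Theta(\cdot,T/2)=0$.

\begin{lem}\label{lem:gap}
For $0<t<T$ we have $|\min\Theta(\cdot,t)|\le2dC_0\,\eps\,\big|\log\frac t{T-t}\big|$.
\end{lem}

\begin{proof}
At a spatial minimum of $\Theta$ we have $Du=Dw$ and
\[
-(C_0/\tau)\,\mathbb I_d\preceq D^2w\preceq D^2u\preceq(C_0/\tau)\,\mathbb I_d .
\]
So $|\Theta_t|=\eps|\Delta u+\Delta w|\le2dC_0\eps/\tau$ there. The minimum is locally Lipschitz in $t$, and its derivative obeys the same bound almost everywhere. Integrate from $T/2$.
\end{proof}

\subsection{Moving frames}
Fix $0<\kappa<r$ and set
\[
\gamma=1-\kappa/r,\qquad J=\lceil(\kappa+1)/\gamma\rceil,\qquad M=J+19 .
\]
For a large integer $N$, put
\[
\delta=N^{-\kappa},\qquad K=(\log N)^2 .
\]
We write $X\lesssim Y$ for $|X|\le CK^CY$. All statements involving $N$ are made for $N\ge N_0$, where $N_0$ depends on the same quantities as $C$. By Lemma \ref{lem:gap},
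\begin{equation}\label{eq:min}
|\min\Theta(\cdot,t)|\le K\eps/4\qquad\text{if }\tau(t)\ge\delta/(2M).
\end{equation}
For $1\le m\le M$, define
\[
\Omega_m=\{(x,t):\ \tau(t)\ge\delta/m,\ \ \Theta(x,t)\le mK\eps\}.
\]

To a center $(x_0,t_0)\in\Omega_M$ we attach the scales
\[
\tau_0=\tau(t_0),\qquad\rho=\tau_0/K,\qquad\ell=\sqrt{\eps\rho},\qquad a=\min(\eps,\ell),\qquad\nu=a/\eps\le1 .
\]
Let $(X(t),P(t))$ solve $\dot X=D_pH$, $\dot P=-D_xH$, with value $(x_0,Du(x_0,t_0))$ at $t_0$. Then $P$ and all derivatives of $X$ and $P$ are bounded on $[0,T]$. Let
\[
\pi(x,t)=u(x_0,t_0)+\int_{t_0}^t\big(P\cdot\dot X-H(X,P)\big)\,dt'+P(t)\cdot(x-X(t)).
\]
For a function $f$, put $\hat f(y,t)=(f-\pi)(X(t)+y,t)$. A direct computation gives
\[
f_t+H(x,Df)=\hat f_t+\hat H(t,y,D\hat f),
\]
where
\[
\hat H(t,y,q)=H(X+y,P+q)-H(X,P)-D_xH(X,P)\cdot y-D_pH(X,P)\cdot q .
\]
By \eqref{eq:Hglobal} and Young's inequality,
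\begin{equation}\label{eq:Hhat}
-C|y|^2\le\hat H(t,y,q)\le C(|y|^2+|q|^2).
\end{equation}

The \emph{frame} at $(x_0,t_0)$ consists of the coordinates $(z,s)$ given by $x=X(t)+\ell z$, $t=t_0+\rho s$. We write
\[
\tilde f(z,s)=a^{-1}(f-\pi)(x,t),\qquad e^\flat(z,s)=a^{-1}e(x,t),
\]
so that $f+e$ is represented by $\tilde f+e^\flat$. With $G(s,z,q)=\frac\rho a\hat H(t,\ell z,\frac a\ell q)$ we have
\begin{equation}\label{eq:frame}
\frac\rho a\,\cN[f]=\tilde f_s+G(s,z,D\tilde f)-\Delta\tilde f,\qquad
\frac\rho a\,\cL e=e^\flat_s+D_qG(s,z,D\tilde u)\cdot De^\flat-\Delta e^\flat .
\end{equation}
Since $\rho\le1$, we have $\ell\le a/\ell\le1$. Also $\frac\rho a(\frac a\ell)^2=\nu$, and $G$ vanishes to second order at $(z,q)=0$. Therefore
\begin{equation}\label{eq:G}
|\partial_s^kD^\alpha_{z,q}G|\le C\nu\,(1+|z|+|q|)^{(2-|\alpha|)^+}\qquad\text{for all }k,\alpha .
\end{equation}

\subsection{Estimates for all derivatives}

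\begin{prop}\label{prop:reg}
Let $(x_0,t_0)\in\Omega_m$ with $m<M$, and let $f$ be $u$ or $w$. In the frame at $(x_0,t_0)$ the following hold.
\begin{itemize}
\item[(i)] All derivatives of $\tilde f$ of positive order are bounded by $C$ on $Q_2$.
\item[(ii)] $|\tilde f(z,s)-\tilde f(0,s)|\le CK(1+|z|^2)$ for $z\in\R^d$ and $|s|<2$.
\item[(iii)] The points with coordinates in $Q_2$ belong to $\Omega_{m+1}$.
\end{itemize}
\end{prop}

\begin{proof}
Put $b(y)=K\eps+|y|^2/\tau_0$. For $|t-t_0|\le\tau_0/2$, the functions $\hat u$ and $-\hat w$ are semiconcave with constant $C/\tau_0$, and $\hat w\le\hat u+K\eps$ by \eqref{eq:min}. We work in this time interval.

\smallskip\noindent\emph{Step 1. The time $t_0$.}
Here $\hat u$ and $D\hat u$ vanish at $y=0$, so $\hat u\le Cb$. Next, $\hat w(0,t_0)\ge-mK\eps$. Applying \eqref{eq:sc} to $\Theta+K\eps$ gives
\[
|D\hat w(0,t_0)|=|D\Theta(x_0,t_0)|\le C\sqrt{K\eps/\tau_0}.
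\]
Semiconvexity yields $\hat w\ge-Cb$. Since $\hat w\le\hat u+K\eps$, we get $|\hat u|+|\hat w|\le Cb$ at $t_0$.

\smallskip\noindent\emph{Step 2. Nearby times.} We claim that
\begin{equation}\label{eq:flat}
|\hat u|+|\hat w|\le Cb\qquad\text{for }y\in\R^d,\ |t-t_0|\le c\tau_0 .
\end{equation}
We use two facts. First, by \eqref{eq:Hhat} and semiconcavity,
\begin{equation}\label{eq:mono}
\hat u_t=\eps\Delta\hat u-\hat H\le Cb/\tau_0 .
\end{equation}
Second, for each $B>0$ there is $c_B>0$ such that, for every $\beta_0\in\R$,
\begin{equation}\label{eq:prop}
\hat u(\cdot,t')\ge\beta_0-Bb\quad\Longrightarrow\quad\hat u(\cdot,t)\ge\beta_0-2Bb\quad\text{for }t'\le t\le t'+c_B\tau_0 .
\end{equation}
Indeed, let $\phi=\beta_0-B\big(1+\frac{t-t'}{c_B\tau_0}\big)b$. Then $\phi_t=-Bb/(c_B\tau_0)$, while $\hat H(t,y,D\phi)-\eps\Delta\phi\le C(1+B^2)\,b/\tau_0$. So $\phi$ is a strict subsolution for small $c_B$. It decreases quadratically in $y$ and $\hat u$ is Lipschitz, so the comparison principle applies.

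For $t>t_0$, the upper bound for $\hat u$ follows from \eqref{eq:mono} and the lower bound from \eqref{eq:prop}. For $t'<t_0$, \eqref{eq:mono} gives $\hat u(\cdot,t')+Cb\ge0$. Applying \eqref{eq:sc} to this function in both directions, we find
\[
\tfrac12\hat u(0,t')-Cb(y)\le\hat u(y,t')\le2\hat u(0,t')+Cb(y).
\]
If $t_0-t'\le c\tau_0$, the left inequality and \eqref{eq:prop} give $\frac12\hat u(0,t')\le\hat u(0,t_0)+CK\eps\le CK\eps$. The right inequality then gives $\hat u(\cdot,t')\le Cb$. The same argument applies to $-\hat w$ with time reversed. This proves \eqref{eq:flat}.

\smallskip\noindent\emph{Step 3. Derivatives.}
By \eqref{eq:flat} and \eqref{eq:sc}, $|D\hat f|\le C\sqrt{b/\tau_0}$. For $|y|\le4\ell$ this is at most $C\sqrt{\eps/\rho}$. Also $|D\hat f|\le C$ everywhere. Since $a/\ell=\min(\sqrt{\eps/\rho},1)$ and $4\rho\le c\tau_0$, we obtain $|D\tilde f|\le C$ on $Q_4$.

By \eqref{eq:G}, the right-hand side of $\tilde f_s\mp\Delta\tilde f=-G(s,z,D\tilde f)$ is then bounded on $Q_4$. Testing with a bump function in $z$ bounds the oscillation of $\tilde f$ on $Q_4$. The interior $W^{2,1}_p$ estimate and repeated Schauder estimates prove (i).

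Part (ii) follows from \eqref{eq:flat} if $a=\eps$, and from $|D\hat f|\le C$ if $a=\ell$. Finally, on $Q_2$ the oscillation of $\Theta$ is at most $Ca\le K\eps$, and $\tau\ge(1-2/K)\tau_0$. This gives (iii).
\end{proof}

\section{Error Analysis of the Splitting Scheme}\label{sec:error}

We keep $x_*$ and $N$ fixed and consider the runs with $N\le n\le4N$. Put
\[
\sigma=\delta^{1/r},\qquad\lambda=\frac1{n\sigma}\le N^{-\gamma},\qquad
h(t,\lambda)=t-T\psi\big(\psi^{-1}(t/T)-\sigma\lambda\big),
\]
so that $h_i=h(t_i,\lambda)$. For $\tau(t)\ge\delta/M$ and $0\le\lambda\le N^{-\gamma}$, we have
\begin{equation}\label{eq:h}
|\partial_t^k\partial_\lambda^jh|\le C\tau^{1-k},\qquad 0\le h\le C\lambda\tau .
\end{equation}
To see this, write $t=T\psi(\xi)$ and $\bar\xi=\xi(1-\xi)$. Then $\tau$ is comparable to $\bar\xi^{\,r}$, so $\sigma\le C\bar\xi$. Moreover $\tau\partial_t=r^{-1}\bar\xi\,\partial_\xi$, and $|\psi^{(j)}(\xi)|\le C\bar\xi^{\,r-j}$ for $j\ge1$. The chain rule and $h(t,0)=0$ give \eqref{eq:h}.

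\subsection{Expansion of one step}
For smooth $f$, consider the formal Taylor series
\begin{equation}\label{eq:formal}
\cS_h[f(\cdot,t-h)](x)-f(x,t)\sim\sum_{l\ge1}h^l\,\cR_l[f](x,t).
\end{equation}
The coefficients are found by using the equation of each substep to replace its time derivatives by space derivatives. They are local expressions in $f$. In particular, $\cR_1[f]=-\cN[f]$, and for the solution $u$,
\begin{equation}\label{eq:R2}
\cR_2[u]=\big(\tfrac12-\mu\big)\,\eps\,\Big(D_pH(x,Du)\cdot D\Delta u-\Delta\big[H(x,Du)\big]\Big).
\end{equation}

The heat flow commutes with translations and with the addition of affine functions. So in a frame, $\cS_h$ becomes the splitting step of length $\eta=h/\rho$ for the time-dependent Hamiltonian $G$ and viscosity one. Let $\tilde\cR_l$ be the coefficients of that step. Then
\begin{equation}\label{eq:structure}
\cR_l[f]=a\rho^{-l}\,\tilde\cR_l[\tilde f],\qquad
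\tilde\cR_l[\tilde f]=\frac1{l!}(\Delta-\partial_s)^l\tilde f+\mathcal Q_l[\tilde f].
\end{equation}
Here $\mathcal Q_l[\tilde f]$ is a universal polynomial in two kinds of factors: derivatives of $D\tilde f$, and $G$ and its derivatives evaluated at $(s,z,D\tilde f)$. Each monomial contains a factor of the second kind.

The first identity holds for compactly supported $f$, since \eqref{eq:formal} is then a true Taylor series. It holds in general by locality. For the second, expand in the duration of the Hamilton--Jacobi substep. The term of order zero is the pure heat step, and all other terms contain $G$.

\begin{lem}\label{lem:step}
In the frame at $(x_0,t_0)$, suppose that on $Q_1$
\[
\partial_s^kD^\alpha\tilde f\lesssim1\quad(|\alpha|\ge1,\ k\ge0),\qquad\partial_s^k\tilde f\lesssim1/\nu\quad(k\ge1).
\]
Suppose also that $\tilde f(z,s)-\tilde f(0,s)\lesssim1+|z|^2$ for $z\in\R^d$ and $|s|<1$. Then, for $0<h\le\rho N^{-\gamma/2}$,
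\[
\cS_h[f(\cdot,t_0-h)](x_0)-f(x_0,t_0)-\sum_{l=1}^{J+1}h^l\cR_l[f](x_0,t_0)\lesssim\eps\,(h/\rho)^{J+2}.
\]
\end{lem}

\begin{proof}
Let $\eta=h/\rho$. Subtracting the function $\tilde f(0,s)$ of time from $\tilde f$ changes the left-hand side by a Taylor remainder $\lesssim a\nu^{-1}\eta^{J+2}=\eps\eta^{J+2}$. So assume $\tilde f(0,s)=0$.

Take a cutoff $0\le\chi\le1$ supported in $B_1$ and equal to one near $0$. For a suitable $B\lesssim1$, the functions
\[
f^\pm=\chi\tilde f\pm(1-\chi)B(1+|z|^2)
\]
satisfy $f^-\le\tilde f\le f^+$ and agree with $\tilde f$ near $z=0$. By monotonicity of the scheme and locality of $\tilde\cR_l$, it suffices to treat $f^\pm$. These functions obey $\partial_s^kD^\alpha f^\pm\lesssim(1+|z|)^{(2-|\alpha|)^+}$ for all $z$. The same bounds hold for the derivatives in $(z,\eta)$ of $f_1=e^{\mu\eta\Delta}f^\pm(\cdot,-\eta)$.

Solve $\zeta_s+G(s,z,D\zeta)=0$ on $[-\eta,0]$, with initial value $f_1$, by characteristics. By \eqref{eq:G}, the differential of the Hamiltonian flow over this interval is within $C\eta$ of the identity. Since $\eta(1+\|D^2f_1\|_\infty)\lesssim N^{-\gamma/2}$, the map from the foot of a characteristic to its position at time $s$ has differential within $\frac12$ of the identity. It is therefore a diffeomorphism of $\R^d$. We obtain a classical solution $\zeta(z,s;\eta)$. By the chain rule and the inverse function theorem, its derivatives in $(z,s,\eta)$ are $\lesssim(1+|z|)^C$.

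This solution is the one given by the Lax--Oleinik formula. Indeed, its increment along any curve is at most the action, with equality along the characteristics. The output of the step is thus $\big(e^{(1-\mu)\eta\Delta}\zeta(\cdot,0;\eta)\big)(0)$. Its derivatives in $\eta$ are $\lesssim1$, and its Taylor coefficients of positive order at $\eta=0$ are $\tilde\cR_l[f^\pm](0,0)$. Taylor's formula gives a remainder $\lesssim a\eta^{J+2}$ in the original variables, and $a\le\eps$.
\end{proof}

\subsection{Correctors}
Regarding $\lambda$ as a free parameter, put
\[
\cE_\lambda[f]=\sum_{l=1}^{J+1}h(t,\lambda)^{l-1}\cR_l[f].
\]
Starting from $U_0=u$, we define for $j=1,\dots,J$
\begin{equation}\label{eq:corr}
F_j=\frac1{j!}\,\partial_\lambda^j\Big|_{\lambda=0}\cE_\lambda[U_{j-1}],\qquad
\cL e_j=F_j\mathbf 1_{\Omega_{M-j}},\qquad U_j=U_{j-1}+\lambda^je_j .
\end{equation}
Here $e_j$ is the bounded strong solution on $\R^d\times(0,T]$ with zero initial value. It depends on $N$ and $x_*$, but not on $n$. The next lemma shows inductively that these objects are well defined.

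\begin{lem}\label{lem:corr}
For $1\le j\le J$ the following hold.
\begin{itemize}
\item[(i)] On $\R^d\times(0,T]$ we have $e_j\lesssim\min(t,\eps)$, $De_j\lesssim1$ and $\partial_te_j-\eps\Delta e_j\lesssim1$.
\item[(ii)] In every frame centered in $\Omega_{M-j-1}$, on $Q_{1+2^{-j}}$, the derivatives of $e_j^\flat$ of positive order are $\lesssim1$. Moreover, $(\partial_s-\Delta)e_j^\flat$ and all its derivatives are $\lesssim\nu$.
\end{itemize}
\end{lem}

\begin{proof}
By Proposition \ref{prop:reg} and \eqref{eq:G}, statement (ii) holds for $j=0$ with $\tilde u$ in place of $e_0^\flat$. Assume (ii) for all indices below $j$, and take a frame centered in $\Omega_{M-j}$.

On $Q_{1+2^{1-j}}$, both terms of $\tilde\cR_l[\tilde U_{j-1}]$ in \eqref{eq:structure} are $\lesssim\nu$, together with their derivatives in $(z,s,\lambda)$. For the first term this is the induction hypothesis. For the second it follows from that hypothesis and \eqref{eq:G}. By \eqref{eq:h}, all derivatives of $h/\rho$ in $(s,\lambda)$ are $\lesssim1$. Consequently,
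\begin{equation}\label{eq:Ebound}
\frac\rho a\,\cE_\lambda[U_{j-1}]\ \text{ and all its derivatives in $(z,s,\lambda)$ are }\lesssim\nu\text{ on }Q_{1+2^{1-j}}.
\end{equation}
The same holds for $\frac\rho aF_j$. Evaluating at the center and using $a\nu/\rho=\min(1,\eps/\rho)$, we get
\[
F_j\lesssim\min(1,\eps/\tau)\qquad\text{on }\Omega_{M-j}.
\]
The integral of $1/\tau$ over $\{\tau\ge\delta/M\}$ is at most $C\log N$. So the maximum principle gives $e_j\lesssim\min(t,\eps)$.

Extend $e_j$ by zero to $t<0$. The function $\eps^{-1}e_j(\eps x,\eps t)$ is $\lesssim1$. It solves an equation with viscosity one, bounded drift and source $\lesssim1$. The interior $W^{2,1}_p$ estimate with $p>d+2$, on backward unit cylinders, gives $De_j\lesssim1$. The equation then gives the last bound in (i).

Now take a frame centered in $\Omega_{M-j-1}$. The oscillation of $e_j^\flat$ on $Q_2$ is $\lesssim1$. If $a=\eps$, this follows from $e_j\lesssim\eps$. If $a=\ell$, then $\rho\le\ell$, and it follows from (i), Lemma \ref{lem:basic}(i) and $|\dot X|\le C$. By Proposition \ref{prop:reg}(iii), the indicator in \eqref{eq:corr} equals one on $Q_2$. Hence
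\[
(\partial_s-\Delta)e_j^\flat=-D_qG(s,z,D\tilde u)\cdot De_j^\flat+\frac\rho aF_j\qquad\text{on }Q_{1+2^{1-j}} .
\]
Interior Schauder estimates, \eqref{eq:G} and \eqref{eq:Ebound} prove (ii).
\end{proof}

Set $U=U_J$. Since $\lambda\le N^{-\gamma}$ absorbs any fixed power of $K$, Lemma \ref{lem:corr}(i) gives
\begin{equation}\label{eq:Uglobal}
|U-u|\le\min(t,\eps),\qquad|DU|\le C,\qquad|U_t-\eps\Delta U|\le C .
\end{equation}
Recall that $M-J-1=18$. On $\Omega_{18}$ we have $\cE_0[u]=0$ and, as $\lambda\to0$,
\[
\cE_\lambda[U]=\cE_\lambda[U_{j-1}]-\lambda^j\cL e_j+\mathcal O(\lambda^{j+1}).
\]
By \eqref{eq:corr}, the Taylor coefficients of $\cE_\lambda[U]$ of order at most $J$ vanish there. The argument for \eqref{eq:Ebound} applies also to $U$, both for $\cE_\lambda[U]$ and for its first term $-\cN[U]$. Taylor's formula in $\lambda$ yields
\begin{equation}\label{eq:residual}
\cE_\lambda[U]\lesssim\lambda^{J+1}\eps/\tau,\qquad\cN[U]\lesssim\lambda\,\eps/\tau\qquad\text{on }\Omega_{18}.
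\end{equation}

\subsection{Barriers}
Let $A=12dC_0+2$ and $\beta=\theta/(2\eps)$, and define
\[
\bar w=w+K\eps-A\eps\log\frac t{T-t},\qquad W=U-\bar w,\qquad
\Gamma(\xi)=\frac1\beta\log(1+e^{\beta\xi}),\qquad\varphi=\Gamma(W).
\]
Thus $U-\varphi=\bar w-\Gamma(-W)$ is a smoothed minimum of $U$ and $\bar w$. We have
\begin{equation}\label{eq:Gamma}
\xi^+\le\Gamma(\xi)\le\xi^++\beta^{-1}e^{-\beta|\xi|},\qquad
|W-(\Theta-K\eps)|\le K\eps/4\quad\text{if }\tau\ge\delta/M .
\end{equation}

Let $i_0$ and $i_1$ be the first and last indices with $\tau(t_i)\ge\delta$. By \eqref{eq:h} and the symmetry of the mesh, $t_{i_0}\le C\delta$ and $T-t_{i_1}\le C\delta$. We write $f^i=f(\cdot,t_i)$ and $\omega=N^{-\kappa-1}$.

\begin{lem}\label{lem:good}
Let $i_0<i\le i_1$. At every point $x$ with $\Theta(x,t_i)\le18K\eps$,
\[
|\cS_{h_i}U^{i-1}-U^i|\le\eps\omega,\qquad
\pm\Big(\cS_{h_i}(U\pm\varphi)^{i-1}-(U\pm\varphi)^i\Big)\le\eps\omega .
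\]
\end{lem}

\begin{proof}
We use the frame at $(x,t_i)\in\Omega_{18}$, and put $g=\Gamma'(W)\in(0,1)$.

\smallskip\noindent\emph{Step 1. Reduction to $\cE_\lambda$.}
By Proposition \ref{prop:reg} and Lemma \ref{lem:corr}, the derivatives of $W^\flat$ on $Q_1$ are $\lesssim1$ if they involve $z$. The pure time derivatives are $\lesssim1/\nu$. A derivative of $\varphi^\flat$ is a sum of terms, each equal to $a^{j-1}\Gamma^{(j)}(W)$ times a product of $j$ derivatives of $W^\flat$. Since $|a^{j-1}\Gamma^{(j)}(W)|\le C\nu^{j-1}g$, we obtain
\begin{equation}\label{eq:phi}
\partial_s^kD^\alpha\varphi^\flat\lesssim g\quad(|\alpha|\ge1),\qquad\partial_s^k\varphi^\flat\lesssim g/\nu\quad(k\ge1).
\end{equation}
The functions $U$ and $U\pm\varphi$ also satisfy the growth condition of Lemma \ref{lem:step}. This follows from Proposition \ref{prop:reg}(ii), Lemma \ref{lem:corr}(i) and $|\Gamma'|\le1$. Since $h_i\le CK\lambda\rho$, that lemma gives, for each of these three functions $f$,
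\[
\cS_{h_i}f^{i-1}-f^i-h_i\,\cE_\lambda[f]\lesssim\eps\lambda^{J+2}.
\]
By \eqref{eq:residual}, also $h_i\cE_\lambda[U]\lesssim\eps\lambda^{J+2}$. Our choice of $J$ gives $\lambda^{J+2}\le\omega N^{-2\gamma}$. This proves the first assertion. For the second, it remains to show that
\begin{equation}\label{eq:sign}
\pm\big(\cE_\lambda[U\pm\varphi]-\cE_\lambda[U]\big)\le0 .
\end{equation}

\smallskip\noindent\emph{Step 2. The leading term.}
Write $p=DU$ and $q=DW$, and omit the argument $x$ of $H$. Since $\eps\Gamma''(W)=\frac\theta2g(1-g)$, we have
\begin{multline*}
\pm\big(\cN[U\pm\varphi]-\cN[U]\big)-g\big(\cN[U]-\cN[\bar w]\big)\\
=g\big(H(p-q)-H(p)\big)\pm\big(H(p\pm gq)-H(p)\big)-\frac\theta2g(1-g)|q|^2 .
\end{multline*}
For the lower sign, the right-hand side is nonnegative by uniform convexity. The same then holds for the upper sign, because $H(p+gq)-H(p)\ge H(p)-H(p-gq)$. Furthermore,
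\[
\cN[\bar w]=-2\eps\Delta w-A\eps/\tau\le-2\eps/\tau,
\]
and $|\cN[U]|\le\eps/\tau$ by \eqref{eq:residual}. Hence
\[
\pm\big(\cR_1[U\pm\varphi]-\cR_1[U]\big)\le-g\,\eps/\tau .
\]

\smallskip\noindent\emph{Step 3. The other terms.}
By \eqref{eq:structure} and \eqref{eq:phi}, $\cR_l[U\pm\varphi]-\cR_l[U]\lesssim g\,\eps\rho^{-l}$. So the terms with $l\ge2$ contribute $\lesssim\lambda g\eps/\tau$ to \eqref{eq:sign}. They are dominated by the leading term.
\end{proof}

Outside $\Omega_{18}$ we have no estimates for higher derivatives. There the one-sided bounds of Lemma \ref{lem:basic}(iii) suffice.

\begin{lem}\label{lem:bad}
Let $i_0<i\le i_1$. At every point $x$ with $\Theta(x,t_i)>18K\eps$,
\[
\cS_{h_i}(U-\varphi)^{i-1}\ge(U-\varphi)^i-\eps\omega .
\]
\end{lem}

\begin{proof}
Write $h=h_i$ and $\tau=\tau(t_i)$. On $[t_{i-1},t_i]$ we have $\tau/2\le\tau(t)\le2\tau$. Put
\[
\epsilon_0=2dC_0\,\eps h/\tau,\qquad w_m=w-2K\eps\,\mathbf 1_{\{\Theta\le mK\eps\}} .
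\]
By \eqref{eq:min} and \eqref{eq:Gamma}, $\Gamma(-W)\le2K\eps$ everywhere, and $\Gamma(-W)\le C\eps e^{-cK}$ where $\Theta>2K\eps$. Therefore
\begin{equation}\label{eq:start}
U-\varphi\ge w_2+(\bar w-w)-C\eps e^{-cK}.
\end{equation}

\smallskip\noindent\emph{Heat substeps.} At either time $t_{i-1}$ or $t_i$, and for $0\le h'\le h$, we claim that
\begin{equation}\label{eq:heatbad}
\Sh_{h'}w_m\ge w_{2m+2}-\epsilon_0-C\eps e^{-cK}.
\end{equation}
Semiconvexity gives $\Sh_{h'}w\ge w-\epsilon_0$. This proves the claim at points where $\Theta\le(2m+2)K\eps$. Suppose instead that $\Theta(x')>(2m+2)K\eps$, and let $\Theta(y)\le mK\eps$. Applying \eqref{eq:sc} to $\Theta+K\eps$ gives $|x'-y|^2\ge cK\eps\tau\ge cK\eps h$. The heat kernel centered at $x'$ gives such points $y$ a mass at most $Ce^{-cK}$, and \eqref{eq:heatbad} follows.

\smallskip\noindent\emph{The Hamilton--Jacobi substep.} We claim that
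\begin{equation}\label{eq:hjbad}
\Sj_h\,w_m(\cdot,t_{i-1})\ge w_{m+2}(\cdot,t_i)-\epsilon_0 .
\end{equation}
Both $f=u$ and $f=w$ satisfy $f_t+H(x,Df)\le dC_0\eps/\tau(t)$. Hence, for all $x'$ and $y$,
\[
f(y,t_{i-1})+\mathcal A_h(y,x')\ge f(x',t_i)-\epsilon_0 .
\]
With $f=w$, this handles every pair $(x',y)$ except those with $\Theta(y,t_{i-1})\le mK\eps$ and $\Theta(x',t_i)>(m+2)K\eps$. For those pairs, $w_m(y,t_{i-1})\ge u(y,t_{i-1})-(m+2)K\eps$. Taking $f=u$, we get
\[
w_m(y,t_{i-1})+\mathcal A_h(y,x')\ge u(x',t_i)-(m+2)K\eps-\epsilon_0\ge w(x',t_i)-\epsilon_0 .
\]
This proves \eqref{eq:hjbad}.

\smallskip
Starting from \eqref{eq:start}, the three substeps change the index $m$ from $2$ to $6$, $8$ and $18$. The function $\bar w-w$ depends only on time, and it decreases over the step by at least $A\eps h/(2\tau)\ge3\epsilon_0$. So at the point $x$,
\[
\cS_h(U-\varphi)^{i-1}\ge\bar w^i-C\eps e^{-cK}\ge(U-\varphi)^i-\eps\omega .\qedhere
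\]
\end{proof}

\begin{prop}\label{prop:window}
For $x_*\in\R^d$ and $N\ge N_0$ there is a polynomial $\mathcal P_N$ of degree at most $J$, with $\mathcal P_N(0)=0$, such that for $N\le n\le4N$
\[
|v_n(x_*)-u(x_*,T)-\mathcal P_N(1/n)|\le CN^{-\kappa},\qquad|\mathcal P_N(1/n)|\le\eps .
\]
If $\mu=\frac12$, then $\mathcal P_N'(0)=0$.
\end{prop}

\begin{proof}
Let $\mathcal P_N(\xi)=\sum_{j=1}^J(\xi/\sigma)^je_j(x_*,T)$, so that $\mathcal P_N(1/n)=(U-u)(x_*,T)$. The second inequality is contained in \eqref{eq:Uglobal}. If $\mu=\frac12$, then $F_1=\partial_\lambda h(t,0)\,\cR_2[u]=0$ by \eqref{eq:R2}, so $e_1=0$. It remains to prove that $|v_n(x_*)-U(x_*,T)|\le C\delta$.

\smallskip\noindent\emph{Step 1. Comparison.} We show that, on $\R^d$ and for $i_0\le i\le i_1$,
\begin{equation}\label{eq:compare}
-\varphi^i-C\delta-(i-i_0)\omega\le v^i-U^i\le\eps^{-1}\varphi^i+C\delta+2(i-i_0)\omega .
\end{equation}
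For $i=i_0$ this follows from Lemma \ref{lem:basic}(ii) and \eqref{eq:Uglobal}. The lower bound propagates by monotonicity and Lemmas \ref{lem:good} and \ref{lem:bad}.

For the upper bound, write $U+\varphi=(1-\eps)U+\eps(U+\eps^{-1}\varphi)$. Where $\Theta^i\le18K\eps$, concavity of $\cS_{h_i}$ and Lemma \ref{lem:good} give
\[
\cS_{h_i}(U+\eps^{-1}\varphi)^{i-1}\le\eps^{-1}\Big(\cS_{h_i}(U+\varphi)^{i-1}-(1-\eps)\cS_{h_i}U^{i-1}\Big)\le(U+\eps^{-1}\varphi)^i+2\omega .
\]
So the upper bound propagates at those points. Where $\Theta^i>18K\eps$, we have $\eps^{-1}\varphi^i\ge16K$ by \eqref{eq:Gamma}, while $|v^i-U^i|\le C$. The upper bound holds there as well.

\smallskip\noindent\emph{Step 2. The last time layer.}
Let $t'=t_{i_1}$ and $f=v^{i_1}-U^{i_1}$, and let $\bar x$ minimize $\Theta(\cdot,t')$. By \eqref{eq:min} and Lipschitz continuity, $\Theta(\cdot,t')\le K\eps/2$ on the ball of radius $cK\eps$ around $\bar x$. On this ball $\varphi\le C\eps e^{-cK}$ by \eqref{eq:Gamma}. Since $n\omega\le4\delta$, \eqref{eq:compare} gives $|f|\le C\delta$ there. As $f$ is $C$-Lipschitz,
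\[
|f(y)|\le C\delta+C\big(|y-\bar x|-cK\eps\big)^+\qquad\text{for all }y .
\]
Next, $\Theta(y,T)-\Theta(x_*,T)\ge L|y-x_*|$. By Lemma \ref{lem:basic}(i), $\|\Theta(\cdot,t')-\Theta(\cdot,T)\|_\infty\le C(\delta+\sqrt{\eps\delta})$. Hence $|\bar x-x_*|\le C(\delta+\sqrt{\eps\delta})$. For $y=x_*+\sqrt{2\eps(T-t')}\,\zeta$ with $\zeta\in\R^d$, Young's inequality gives
\[
|y-\bar x|\le C\delta+C\sqrt{\eps\delta}\,(1+|\zeta|)\le cK\eps+C\delta(1+|\zeta|)^2 .
\]
Averaging over a standard Gaussian $\zeta$, we find $|\Sh_{T-t'}f(x_*)|\le C\delta$. Finally, by Lemma \ref{lem:basic} and \eqref{eq:Uglobal}, $v_n-U(\cdot,T)$ differs from $\Sh_{T-t'}f$ by at most $C\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
The polynomials of Proposition \ref{prop:window} depend on $N$. The following lemma removes this dependence.

\begin{lem}\label{lem:patch}
Let $0<\kappa<J$ with $\kappa\notin\mathbb N$, and let $(y_n)$ be a sequence in a Banach space with $\|y_n\|\le B$. Suppose that for each $N\ge N_0$ there is a polynomial $\mathcal P_N$ of degree at most $J$, with $\mathcal P_N(0)=0$, such that
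\[
\|y_n-\mathcal P_N(1/n)\|\le BN^{-\kappa}\qquad\text{for }N\le n\le4N .
\]
Then there are $E_j$, $1\le j<\kappa$, such that $\|E_j\|\le C$ and $\|y_n-\sum_jn^{-j}E_j\|\le Cn^{-\kappa}$ for all $n$. Here $C=C(B,J,N_0,\kappa)$. Each $E_j$ is a limit of the $j$th coefficients of polynomials $\mathcal P_N$.
\end{lem}

\begin{proof}
We may assume $N_0\ge J$. Let $N_p=2^pN_0$, and let $a_{p,j}$ be the coefficients of $\mathcal P_{N_p}$. Lagrange interpolation gives $\|a_{0,j}\|\le C$. At the $J+1$ points $2^{-p}(2N_0+i)^{-1}$, $0\le i\le J$, the polynomial $\mathcal P_{N_{p+1}}-\mathcal P_{N_p}$ has norm at most $CN_p^{-\kappa}$. Interpolating again, we get
\[
\|a_{p+1,j}-a_{p,j}\|\le CN_p^{j-\kappa}.
\]
For $j<\kappa$, the sequence $a_{p,j}$ therefore converges to some $E_j$, and $\|a_{p,j}-E_j\|\le CN_p^{j-\kappa}$. For $j>\kappa$, summation gives $\|a_{p,j}\|\le CN_p^{j-\kappa}$. This proves the estimate for $N_p\le n\le2N_p$. For $n<N_0$ it is trivial.
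\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose first that $\kappa\notin\mathbb N$. For each $x_*$, apply Lemma \ref{lem:patch} to $y_n=v_n(x_*)-u(x_*,T)$. Its hypotheses hold, with constants independent of $x_*$ and $\eps$, by Lemma \ref{lem:basic}(ii) and Proposition \ref{prop:window}. This gives the expansion, with $E_1=0$ if $\mu=\frac12$.

Proposition \ref{prop:window} also gives $|y_n|\le\eps+Cn^{-\kappa}$. Let $m=\lceil\eps^{-1/\kappa}\rceil$. Then $|\sum_jn^{-j}E_j(x_*)|\le C\eps$ for $n=m,2m,\dots,Jm$. By interpolation, $|E_j(x_*)|\le C\eps m^j\le C\eps^{1-j/\kappa}$.

If $\kappa$ is an integer, use the result for a slightly larger exponent.
\end{proof}

\section{Extrapolation, Gradients and Optimality}\label{sec:last}

\begin{proof}[Proof of Corollary \ref{cor:order}]
Part (i) follows from \eqref{eq:expansion} with $\kappa=k$ and the identities satisfied by the weights $c_i$.

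For (ii), choose $\kappa\in(2k,r)$ with $\kappa/2\notin\mathbb N$, and put $y_n=v_n-u(\cdot,T)$. Let $\Pi_N$ be the polynomial of degree at most $J$ with
\[
\Pi_N(0)=0,\qquad\Pi_N\big(1/(iN)\big)=y_{iN}\quad(1\le i\le J).
\]
For $N\le n\le4N$, the function $f=y_n-\Pi_N(1/n)$ is a combination of $u(\cdot,T)$, $v_n$ and the $v_{iN}$ with bounded coefficients. Interpolation reproduces the polynomial in \eqref{eq:expansion}, so $\|f\|_\infty\le CN^{-\kappa}$.

By Lemma \ref{lem:basic}(iii), each function in this combination is $L$-Lipschitz and semiconcave with constant $C$. Hence its Laplacian is a measure of total variation at most $C$ on the doubled ball $2B$. For a cutoff $\chi\ge0$ supported in $2B$ and equal to one on $B$, we obtain
\[
\int\chi|Df|^2=-\int\chi f\,d(\Delta f)+\frac12\int f^2\Delta\chi\le CN^{-\kappa}.
\]
Thus Lemma \ref{lem:patch} applies in $H^1(B)$ with exponent $\kappa/2>k$. The coefficients it provides are the $E_j$, by uniqueness of asymptotic expansions in $L^2(B)$. This proves (ii).

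Part (iii) follows from the same two expansions, since $E_1=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
By the Cole--Hopf formula,
\[
u(z,T)-u(0,T)=\frac{z^2}{2T}-2\eps\log\int e^{zy/(2\eps T)}\,d\mathfrak m_\eps(y),
\]
where $\mathfrak m_\eps$ is the even probability measure with density proportional to
\[
\exp\Big(-\frac{2\cos y+y^2/2}{2\eps T}\Big).
\]
The function $2\cos y+y^2/2$ attains its minimum only at two points $\pm y_0$, with $y_0>1$. So $\mathfrak m_\eps([1,\infty))\ge\frac14$ for small $\eps$. Taking $z=8T\eps$, we get
\[
u(\pm z,T)-u(0,T)\le32T\eps^2-8\eps+2\eps\log4\le-\eps
\]
for small $\eps$. Since $\eps\le cT$, this holds when $c$ is small. The second difference of $u(\cdot,T)$ at $0$ with increment $z$ is thus at most $-2\eps$.

Each $v^{(i)}$ is obtained from a $\frac2T$-Lipschitz function by a heat step of length at least $h/2$. Hence $|v^{(i)}_{xx}|\le C(\eps h)^{-1/2}$. The same second difference of $V=\sum b_iv^{(i)}$ therefore has absolute value at most
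\[
C\eps^{3/2}h^{-1/2}\sum|b_i|\le C\sqrt c\,\eps\le\eps
\]
when $c$ is small. It follows that $4\|u(\cdot,T)-V\|_\infty\ge\eps$.
\end{proof}

\section{Conclusion}
For smooth uniformly convex Hamiltonians and Lipschitz data, the accuracy that extrapolated splitting can reach at time $T$, uniformly in the viscosity, is determined by the grading of the mesh. Every order below the grading exponent is attained, and no order above it is possible.

We have not treated the endpoint $\kappa=r$, nor the growth of the constants with the order and the dimension. The proof uses uniform convexity and the Gaussian tails of the heat kernel. We do not know whether similar expansions hold for degenerate convex Hamiltonians or for diffusions with jumps.

\end{document}
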